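# Size generalization for semidefinite clustering relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sketch-and-solve* is a common way to scale up semidefinite programming (SDP) relaxations for clustering: the relaxation is solved on a small random subsample, and its value is used in place of the value on the full data. However, existing guarantees assume planted clusters or cover only basic relaxations. We determine how large the subsample must be on arbitrary inputs, and the answer is exponential in the accuracy. For the Peng–Wei relaxation of $k$-means with any fixed $k\ge2$, on data in a unit ball of any dimension, $2^{\Theta(1/\epsilon)}$ points are necessary and sufficient for additive error $\epsilon$. For graph partitioning we prove a dichotomy. The Goemans–Williamson relaxation needs $\mathrm{poly}(1/\epsilon)$ vertices, but adding any non-redundant local constraint raises this to $2^{\Theta(1/\epsilon^2)}$. This covers the standard relaxations of correlation clustering, max-$q$-cut, and max-cut with triangle inequalities. The lower bounds hold for every algorithm. Thus the relaxations of $k$-means and max-cut can be exponentially harder to estimate than the NP-hard problems themselves.

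## 1 Introduction

Semidefinite relaxations are among the main tools for clustering with provable guarantees [PW07, CGW05, Swa04, GW95, FJ97]. Their solutions can be rounded to clusterings, and their values certify how close a given clustering is to optimal. However, a relaxation on $n$ points has an $n\times n$ matrix variable and usually at least $\binom n2$ inequality constraints, so it is rarely solved on a large dataset.

The *sketch-and-solve* approach solves the relaxation on a random subsample instead [MV17, MX21, AB22, ZCY22, CMVX24]. This is an instance of what Chatziafratis, Karmarkar, Li, and Vitercik [CKLV24] call *size generalization*, in which a small sampled instance predicts the outcome of a computation on a large one. They analyze the Goemans–Williamson (GW) relaxation by trimming a primal solution and a dual certificate of the full instance to the sample. The GW relaxation has no inequality constraints. Most relaxations used for clustering do, and for them the following question has been open.

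**Question 1** (Size generalization for clustering relaxations). *On an arbitrary instance, how many points must be sampled to predict the value of a semidefinite clustering relaxation to within $\epsilon$? In particular, do $\mathrm{poly}(1/\epsilon)$ points suffice?*

**Motivation from prior work.** There are good reasons to expect a polynomial answer. The optimal $k$-means cost can be estimated from $O(k^2/\epsilon^2)$ points in any dimension [BDL08]. The maximum cut density can be estimated from $\mathrm{poly}(1/\epsilon)$ vertices [AFKK03], and $O(1/\epsilon^2)$ are now known to suffice [BK26, BW26]. The basic SDP of a dense constraint satisfaction problem also needs only polynomially many variables [BHHS11]. The relaxations in Question 1 lie between a basic relaxation and the exact problem.

### 1.1 Our contributions

We answer Question 1 for $k$-means and for all locally constrained graph relaxations. In both cases polynomially many samples do not suffice, and we find the optimal rate.

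| Quantity | Worst-case error from $s$ samples | Source |
|---|---|---|
| Optimal $k$-means cost | $O(k/\sqrt s)$ | [BDL08] |
| Peng–Wei value, fixed $k\geq 2$ | $\Theta(1/\log s)$ | Theorems 2.3, 2.4 |
| Maximum cut density | $O(1/\sqrt s)$ | [BK26, BW26] |
| GW value | $s^{-\Omega(1)}$ | [BHHS11] |
| GW with any non-redundant local constraint | $\Theta(1/\sqrt{\log s})$ | Theorems 3.2, 3.3 |

Our starting point is the trimming argument of [CKLV24]. The main difficulty is that a dual certificate now has a multiplier for every pair or tuple of points. The multipliers may be supported on a matching, in which case trimming to a small sample deletes all of them. For the upper bounds, we split the instance into a coarse part, on which primal solutions can be transferred, and a remainder whose certificate can safely be trimmed. For the lower bounds, we construct instances whose value depends on a hidden matching.

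**The $k$-means relaxation.** Section 2 studies the relaxation of Peng and Wei [PW07].

**Goal 1.** *Estimate the Peng–Wei value of a dataset in the unit ball from a subsample whose size depends on neither the number of points nor the dimension.*

We show that sketch-and-solve has error $O(\min\{k/\log s,\sqrt{\log k/\log s}\})$ on every dataset. To our knowledge, this is the first dimension-free convergence guarantee without assumptions on the clusters. We then show that every algorithm that reads $s$ points has worst-case error $\Omega(1/\log s)$, already for $k=2$.

*Comparison to coresets.* Coresets and uniform convergence bounds preserve the cost of every choice of $k$ centers. A feasible point of the relaxation need not come from any choice of centers, so these guarantees do not control its value. Our lower bound shows that this obstacle is real for methods that read only a sample.

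**Graph partitioning relaxations.** Section 3 studies relaxations that assign a unit vector to each vertex.

**Goal 2.** *Estimate the value of such a relaxation, normalized by $n^2$, from a small induced subgraph.*

We classify the relaxations whose constraints each involve a bounded number of vertices. If positive semidefiniteness already implies the constraints, the sample complexity is polynomial. Otherwise it is $2^{\Theta(1/\epsilon^2)}$.

### 1.2 Additional related work

Mixon and Villar [MV17] observed that the expected Peng–Wei value of a sample is a lower bound on the optimal $k$-means cost. They and Clum et al. [CMVX24] analyze the quality of this bound for Gaussian mixtures. Exact recovery from a sketch is known under separation or planted models [MX21, AB22, ZCY22, CMVX24]. We make no such assumptions.

The closest work on graphs is by Barak, Hardt, Holenstein, and Steurer [BHHS11]. Besides their theorem for a variant of the basic SDP, they prove that stronger relaxations of unique games are preserved up to a constant factor in the unsatisfied fraction. They also show that this can fail for other constraint satisfaction problems. These results do not determine the additive error on dense graphs.

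Our upper bounds use versions of weak regularity [FK99]. The rate $1/\sqrt{\log s}$ is familiar from sampling in cut distance [BCLSV08], which with Grothendieck's inequality offers another route to Theorem 3.2(a). That rate is far from optimal for max-cut and for the GW value, and our main finding for graphs is that local constraints make it tight. The lower bounds use two standard ideas: the birthday argument from property testing, and the fact that nearly orthogonal vectors satisfy local constraints, which appears in integrality gap constructions [KV05, RS09].

### 1.3 General notation

A *kernel* on a finite probability space $(\Omega,\mu)$ is a symmetric function $H:\Omega^2\to\mathbb R$. It acts on $L^2(\mu)$ by $(Hf)(\omega)=\mathbb E_{\omega'}H(\omega,\omega')f(\omega')$. The symbols $\lambda_{\max}(H)$, $\|H\|$ and $\preceq$ refer to this operator. We write
$$\langle H,H'\rangle=\mathbb E_{\omega,\omega'}H(\omega,\omega')H'(\omega,\omega'),\qquad \operatorname{tr}H=\mathbb E_\omega H(\omega,\omega).$$
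If $z\succeq0$, then $\langle z,H\rangle\le\lambda_{\max}(H)\operatorname{tr}z$. A matrix indexed by the $n$ points of an instance is a kernel on $[n]$ with the uniform measure, so its operator is the matrix divided by $n$. The all-ones matrix is $\mathbf J$.

A *sample* $S=(\omega_1,\dots,\omega_s)$ consists of $s\ge2$ independent draws from $\mu$, and $H[S]$ is the kernel $H(\omega_a,\omega_b)$ on $[s]$. An algorithm *inspects $s$ points* if it adaptively selects at most $s$ indices and sees only their coordinates, or only the edge weights among them. It may be randomized and computationally unbounded. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

## 2 Size generalization for the $k$-means relaxation

Section 2.1 treats instances with a bounded dual certificate, Section 2.2 treats arbitrary instances, and Section 2.3 gives the lower bound. Complete proofs are in Appendix A.

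Let $\mathcal X=(x_1,\dots,x_n)$ lie in the unit ball of $\mathbb R^d$, let $G_{ij}=x_i\cdot x_j$, and let $k\ge2$. The Peng–Wei value is
$$\mathrm{SDP}_k(\mathcal X)=\min\Big\{\tfrac12\mathbb E_{i,j}\,z_{ij}|x_i-x_j|^2\ :\ z\succeq0,\ \ z_{ij}\ge0,\ \ \mathbb E_jz_{ij}=1\ \forall i,\ \ \operatorname{tr}z\le k\Big\}.\tag{1}$$
The usual matrix variable is $z/n$. For $n\ge k$, requiring $\operatorname{tr}z=k$ gives the same value, because one can mix with $nI$, which has cost zero. Expanding the square gives
$$\mathrm{SDP}_k(\mathcal X)=\mathbb E_i|x_i|^2-\operatorname{val}(G),\qquad \operatorname{val}(G):=\max_{z\text{ feasible}}\langle z,G\rangle.\tag{2}$$
Sketch-and-solve returns $\mathrm{SDP}_k(\mathcal X[S])$, the value on the sampled points.

### 2.1 Trimming a dual certificate

A *certificate* consists of $a\in\mathbb R^n$, a symmetric matrix $B$ with nonnegative entries, and $\lambda\ge0$, such that
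$$H_{ij}:=G_{ij}+B_{ij}-a_i-a_j\quad\text{satisfies}\quad\lambda_{\max}(H)\le\lambda.$$
Every feasible $z$ then has $\langle z,G\rangle\le k\lambda+2\mathbb E_ia_i$. So the certificate proves that $\mathrm{SDP}_k(\mathcal X)\ge\ell$, where $\ell:=\mathbb E_i|x_i|^2-2\mathbb E_ia_i-k\lambda$.

Following [CKLV24], we restrict the certificate to the sample and then adjust its diagonal term, which here is $\lambda$. The next lemma bounds the adjustment. Sharper eigenvalue estimates are known [BDDMR23], but this one suffices and has a short proof.

**Lemma 2.1.** *Let $H$ be a kernel with $|H|\le\Lambda$ pointwise and $\lambda_{\max}(H)\le\lambda$, where $\lambda\geq0$. Then*
$$\mathbb E\big(\lambda_{\max}(H[S])-\lambda\big)_+\le C\Lambda s^{-1/6}.$$

**Proposition 2.2.** *If a certificate with $|H_{ij}|\le\Lambda$ proves the bound $\ell$, then $\mathbb E\,\mathrm{SDP}_k(\mathcal X[S])\ge\ell-Ck\Lambda s^{-1/6}$.*

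Thus a polynomial-size sketch recovers, in expectation, any lower bound that has a certificate with moderate entries.

### 2.2 Arbitrary datasets

**Theorem 2.3.** *For every dataset $\mathcal X$ in the unit ball and every $k\ge2$,*
$$\mathbb E\big|\mathrm{SDP}_k(\mathcal X[S])-\mathrm{SDP}_k(\mathcal X)\big|\le C\min\Big\{\frac{k}{\log s},\ \sqrt{\frac{\log k}{\log s}}\Big\}.$$

*Proof sketch.* We randomly round the leading eigenvectors of $G$ so that each point receives one of $16^t$ labels. This writes $G$ as a function of the labels plus a bounded remainder of operator norm $O(1/t)$. The remainder has a certificate with $a=0$ and $B=0$, which Lemma 2.1 transfers to the sample. For $t$ proportional to $\log s$, the sample and the dataset have almost the same label frequencies. We can therefore move a feasible solution in either direction by averaging over points with equal labels. The second bound uses different labels and exploits the constraints $z_{ij}\ge0$. ∎

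The first bound shows that $2^{O(k/\epsilon)}$ points suffice. The second shows that $k^{O(1/\epsilon^2)}$ points suffice, which is polynomial in $k$ at any fixed accuracy.

### 2.3 A lower bound for every algorithm

**Theorem 2.4.** *Let $k,s\ge2$. For every algorithm that inspects $s$ points, there is a dataset $\mathcal X$ in the unit ball of dimension $O(k\log s)$ on which its output differs from $\mathrm{SDP}_k(\mathcal X)$ by at least $c/\log s$ with probability at least $2/5$.*

*Proof sketch.* Take many more than $s^2$ nearly orthogonal directions in dimension $D=\Theta(\log s)$, and place two points on each. In one dataset the two points coincide, and in the other they are antipodal. In the first, a multiple of the Gram matrix plus a constant has nonnegative entries, which gives a good feasible solution. In the second, the constraints on the antipodal pairs force every solution to waste a constant fraction of its trace. The values differ by $\Omega(1/D)$, but the algorithm is unlikely to see both points of any pair. ∎

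For fixed $k$, Theorems 2.3 and 2.4 show that the sample complexity at success probability $2/3$ is $2^{\Theta(1/\epsilon)}$. The hard datasets have value close to $1/8$, so the lower bound also holds for relative error.

## 3 Graph partitioning

An instance is a symmetric matrix $A\in[-1,1]^{n\times n}$ with zero diagonal. Let $\mathcal E_n$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal.

**Definition 3.1.** A *relaxation* $\mathcal K$ is a sequence of closed convex sets $\mathcal K_n\subseteq\mathcal E_n$ that contain the identity matrix and are closed under re-indexing: if $X\in\mathcal K_n$ and $\pi:[m]\to[n]$ is any map, then $(X_{\pi(a)\pi(b)})_{a,b}\in\mathcal K_m$. Its value is
$$\operatorname{val}(A)=\max_{X\in\mathcal K_n}\langle X,A\rangle.$$
It is *$r$-local* if, for all $n\ge r$, a matrix $X\in\mathcal E_n$ belongs to $\mathcal K_n$ whenever all its $r\times r$ principal submatrices belong to $\mathcal K_r$.

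The GW relaxation has $\mathcal K_n=\mathcal E_n$. The following relaxations are $r$-local for $r=2$ or $r=3$ and have $\mathcal K_r\ne\mathcal E_r$.

1. Correlation clustering [CGW05, Swa04]: $X_{ij}\ge0$.
2. Max-$q$-cut with $q\ge3$ [FJ97]: $X_{ij}\ge-1/(q-1)$.
3. Max-cut with triangle inequalities: $X_{ij}+X_{jl}+X_{il}\ge-1$ and $X_{ij}-X_{jl}-X_{il}\ge-1$.

Up to a constant factor and an edge-density term, their objectives have the form $\langle X,A\rangle$.

### 3.1 Upper bounds

**Theorem 3.2.** *For every instance $A$, the error $\mathbb E|\operatorname{val}(A[S])-\operatorname{val}(A)|$ is*

*(a) at most $C/\sqrt{\log s}$ for every relaxation, and*

*(b) at most $Cs^{-1/12}$ for the GW relaxation.*

*Proof sketch.* Part (a) follows the proof of Theorem 2.3. The eigenvalues of $A$ are now only square-summable, so $16^t$ labels leave a remainder of norm $O(1/\sqrt t)$. For part (b), we trim the optimal primal and dual solutions. ∎

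A polynomial rate for GW is not new [BHHS11]. We include part (b) to keep the dichotomy self-contained, and we have not optimized its exponent.

### 3.2 The effect of local constraints

**Theorem 3.3.** *Let $\mathcal K$ be an $r$-local relaxation with $\mathcal K_r\ne\mathcal E_r$. There is $c_{\mathcal K}>0$ such that, for every $s\geq 2$, every algorithm that inspects $s$ vertices has error at least $c_{\mathcal K}/\sqrt{\log s}$ with probability at least $2/5$ on some instance.*

*Proof sketch.* We build a bipartite instance between random vectors $u\in\mathbb R^D$ and the $D$ coordinates, with weights proportional to $u_j$. Independent vectors are nearly orthogonal, so they almost satisfy all local constraints and almost attain the spectral upper bound on the value. In a second instance, the vectors come in hidden $r$-tuples whose correlation matrix lies outside $\mathcal K_r$. Any solution close to the spectral bound would have to reproduce this matrix on average, which convexity forbids. ∎

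An $r$-local relaxation with $\mathcal K_r=\mathcal E_r$ is the GW relaxation. Hence Theorems 3.2 and 3.3 classify all local relaxations. The lower bound does not depend on real-valued weights.

**Corollary 3.4.** *The lower bound of Theorem 3.3 holds for relaxation 1 on complete graphs with $\pm1$ labels, and for relaxations 2 and 3 on simple unweighted graphs, with their usual objectives divided by $n^2$.*

## 4 Conclusion

Sketch-and-solve converges on every input at a dimension-free rate, and for fixed $k$ or a fixed local strengthening of GW, no algorithm has a better worst-case rate. This rate is logarithmic because a vanishing fraction of the inequality constraints can determine the value.

Two cases remain unresolved. For $k$ growing with $s$, our bounds for the Peng–Wei relaxation do not match. Also, the higher levels of the sum-of-squares hierarchy are defined by global constraints, so Theorem 3.2(a) applies to them but our lower bound argument does not.

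## Appendix A: Omitted Proofs

### A.1 Omitted proofs from Section 2.1

**Proof of Lemma 2.1.** Rescale so that $\Lambda=1$. Since $\|H[S]\|\le1$, we may assume $\lambda\le1$. The operator $Q=\lambda H^2-H^3=H(\lambda-H)H$ is positive semidefinite. Hence so is the restricted kernel $Q[S]$.

Write $H_{ab}=H(\omega_a,\omega_b)$. The operator $\widehat Q=\lambda H[S]^2-H[S]^3$ has kernel
$$\widehat Q(a,b)=\frac\lambda s\sum_eH_{ae}H_{eb}-\frac1{s^2}\sum_{e,f}H_{ae}H_{ef}H_{fb}.$$
Condition on $\omega_a$ and $\omega_b$. Only an $O(1/s)$ fraction of the terms have $e=f$ or a summation index in $\{a,b\}$, so the conditional mean is $Q(\omega_a,\omega_b)+O(1/s)$. Changing any other sample point changes the expression by $O(1/s)$, so the conditional variance is $O(1/s)$ by the Efron–Stein inequality. The operator norm is at most the Hilbert–Schmidt norm, and therefore $\mathbb E\|\widehat Q-Q[S]\|^2=O(1/s)$.

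Suppose $\tau=\lambda_{\max}(H[S])>\lambda$. Evaluating $Q[S]-\widehat Q$ at a corresponding unit eigenvector gives
$$(\tau-\lambda)^3\le\tau^2(\tau-\lambda)\le\|\widehat Q-Q[S]\|.$$
Thus $\mathbb E(\tau-\lambda)_+^6=O(1/s)$, and Jensen's inequality finishes the proof. ∎

**Proof of Proposition 2.2.** Restrict $a$ and $B$ to $S$, and replace $\lambda$ by $\max\{\lambda,\lambda_{\max}(H[S])\}$. This is a certificate for $\mathcal X[S]$. The sample averages of $|x_i|^2$ and $a_i$ are unbiased, and Lemma 2.1 bounds the expected increase in $\lambda$. ∎

### A.2 Tools for the upper bounds

We treat both settings together. The matrix $A$ is either the Gram matrix $G$ with the feasible set in (1), or a graph instance with feasible set $\mathcal K_n$. In the graph case we put $k=1$. In both cases $|A_{ij}|\le1$, and each feasible $z$ satisfies
$$z\succeq0,\qquad\operatorname{tr}z\le k,\qquad\mathbb E_j|z_{ij}|\le1\quad\text{for all }i.\tag{3}$$

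Let $z$ be a feasible solution of any size $n$, and couple a uniform $i\in[n]$ with a point $\omega$ of a finite probability space $\Omega$. The *transport* of $z$ along this coupling is the kernel
$$z'(\omega,\omega')=\sum_{i,j}\Pr[i\mid\omega]\Pr[j\mid\omega']\,z_{ij}.$$

**Lemma A.1.** *Every transport satisfies $z'\succeq0$ and $\operatorname{tr}z'\le k$. In the $k$-means case it is also nonnegative with all row means equal to $1$. If $\Omega=[m]$ is uniform, then $\langle z',A'\rangle\le\operatorname{val}(A')$ for every instance $A'$ of size $m$.*

*Proof.* If $z_{ij}=v_i\cdot v_j$, then $z'$ is the Gram matrix of the vectors $\mathbb E[v_i\mid\omega]$. Jensen's inequality bounds its trace. In the $k$-means case, nonnegativity is clear. The row means are preserved because $\mathbb E_{\omega'}\Pr[j\mid\omega']=1/n$. So $z'$ is feasible when $\Omega=[m]$.

In the graph case, draw $\pi(a)$ from $\Pr[\,\cdot\mid a]$ independently for each $a\in[m]$. The expectation of $(z_{\pi(a)\pi(b)})_{a,b}$ lies in $\mathcal K_m$ and agrees with $z'$ off the diagonal. The claim follows because $A'$ has zero diagonal. ∎

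For a kernel $R$ on $\Omega$, let $\nu(R)$ be the supremum of $|\langle z',R\rangle|$ over all transports $z'$ to $\Omega$. Lemma A.1 gives $\nu(R)\le k\|R\|$.

A *labeling* gives each $i\in[n]$ a possibly random label $L\in[M]$. Let $\Omega$ be the space of pairs $\omega=(i,L)$ with $i$ uniform. We regard $A$ as a kernel on $\Omega$. A sample from $\Omega$ yields a sample from $[n]$ by ignoring the labels.

**Lemma A.2.** *Let $\bar A:[M]^2\to[-1,1]$ be symmetric, and set $R(\omega,\omega')=A_{ii'}-\bar A(L,L')$. Then*
$$\mathbb E|\operatorname{val}(A[S])-\operatorname{val}(A)|\le\nu(R)+\mathbb E\,\nu(R[S])+2\sqrt{M/s}.$$

*Proof.* Fix the sample $\omega_a=(i_a,L_a)$, $a\in[s]$. Let $\Delta$ be the total variation distance between the law of $L$ and the empirical law of the sampled labels. Couple $\omega=(i,L)$ with a uniform $a\in[s]$ so that $\Pr[L\ne L_a]=\Delta$. For an independent copy $(\omega',a')$,
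$$A_{ii'}-A[S](a,a')=R(\omega,\omega')-R[S](a,a')+\big(\bar A(L,L')-\bar A(L_a,L_{a'})\big).\tag{4}$$

Let $\zeta$ be either $z_{ii'}$, for an optimal solution $z$ of the full instance, or $z_{aa'}$, for an optimal solution $z$ of the sample. Multiply (4) by $\zeta$ and take expectations. The first two terms on the right pair $R$ and $R[S]$ with transports of $z$. Their absolute values are therefore at most $\nu(R)$ and $\nu(R[S])$. The last term vanishes unless $L\ne L_a$ or $L'\ne L_{a'}$. By (3), $\mathbb E[\,|\zeta|\mid\omega,a]\le1$, so this term contributes at most $4\Delta$.

On the left, one expectation is the optimal value on the side that $z$ came from. The other is at most the optimal value on the opposite side, by Lemma A.1. The two choices of $\zeta$ together give
$$|\operatorname{val}(A[S])-\operatorname{val}(A)|\le\nu(R)+\nu(R[S])+4\Delta.$$
Finally, $\mathbb E\Delta\le\frac12\sum_l\sqrt{\Pr[L=l]/s}\le\frac12\sqrt{M/s}$. ∎

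**Lemma A.3.** *Let $t\ge1$ be an integer. Put $\theta=1/t$ in the $k$-means case and $\theta=1/\sqrt t$ in the graph case. There are a labeling with $M\le16^t$ and a function $\bar A$ as in Lemma A.2 such that $\|R\|\le2\theta$.*

*Proof.* Write $A_{ii'}=\sum_j\lambda_j\phi_j(i)\phi_j(i')$, with the $\phi_j$ orthonormal in $L^2([n])$. Let $\mathcal J=\{j:|\lambda_j|>\theta\}$. The label of $i$ is $L=(L_j)_{j\in\mathcal J}$, where $L_j$ is an unbiased random rounding of $\lambda_j\phi_j(i)/\theta$ to an adjacent integer. The roundings are independent given $i$.

*Number of labels.* In the $k$-means case, $\lambda_j\ge0$, $\sum_j\lambda_j\le1$, and $\sum_j\lambda_j\phi_j(i)^2=|x_i|^2\le1$. In the graph case, $\sum_j\lambda_j^2\le1$ and $\sum_j\lambda_j^2\phi_j(i)^2=\mathbb E_{i'}A_{ii'}^2\le1$. In both cases $|\mathcal J|\le t$, and Cauchy–Schwarz gives
$$\sum_{j\in\mathcal J}|\lambda_j\phi_j(i)|/\theta\le t.$$
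So $L$ is an integer vector with at most $t$ coordinates and $\ell_1$ norm at most $2t$. There are at most $2^t\binom{3t}{t}\le16^t$ such vectors.

*Remainder.* Let $P$ be conditional expectation given $L$, an orthogonal projection on $L^2(\Omega)$. The kernel of $PAP$ depends only on the labels and lies in $[-1,1]$. Take it as $\bar A$.

For $f\in L^2(\Omega)$ of unit norm, $Af=\sum_jf_j\lambda_j\phi_j$ with $\sum_jf_j^2\le1$. The function $h=\theta\sum_{j\in\mathcal J}f_jL_j$ depends only on the label. Given $i$, the rounding errors are independent and centered, with variance at most $1/4$. Hence
$$\|Af-PAf\|^2\le\|Af-h\|^2\le\sum_{j\notin\mathcal J}f_j^2\lambda_j^2+\frac{\theta^2}4\sum_{j\in\mathcal J}f_j^2\le\theta^2.$$
Since $R=(I-P)A+PA(I-P)$, we conclude that $\|R\|\le2\theta$. ∎

### A.3 Omitted proofs from Sections 2.2 and 3.1

**Proof of Theorem 3.2(a) and the first bound in Theorem 2.3.** We may assume $s\ge256$. Apply Lemma A.3 with $t=\lfloor(\log_2s)/8\rfloor$, so that $M\le\sqrt s$. Since $|R|\le2$, Lemma 2.1 applied to $R$ and $-R$ gives $\mathbb E\|R[S]\|\le2\theta+Cs^{-1/6}$. By Lemma A.2,
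$$\mathbb E|\operatorname{val}(A[S])-\operatorname{val}(A)|\le k\big(4\theta+Cs^{-1/6}\big)+2s^{-1/4}=O(k\theta).$$
For $k$-means, the term $\mathbb E_i|x_i|^2$ in (2) adds expected error at most $s^{-1/2}$. ∎

**Proof of the second bound in Theorem 2.3.** Fix integers $m,T\ge1$. For a vector-valued function $y$ on a finite probability space, define
$$g(y)=\sup_{|b_1|,\dots,|b_m|\le1}\mathbb E\max_{l\le m}\,y\cdot b_l.$$

*Step 1: choosing the labels.* Given a partition of $[n]$, let $\bar x_i$ be the mean of the cell containing $i$, and let $y_i=x_i-\bar x_i$. Then $|y_i|\le2$. Start with one cell. While $g(y)>T^{-1/2}$, choose vectors $b_l$ witnessing this, and split every cell according to the maximizing index $l(i)$. If $\bar x'$ denotes the new cell means, then
$$T^{-1/2}<\mathbb E_i\,y_i\cdot b_{l(i)}=\mathbb E_i(\bar x'_i-\bar x_i)\cdot b_{l(i)}\le\big(\mathbb E_i|\bar x'_i-\bar x_i|^2\big)^{1/2}.$$
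So each split increases $\mathbb E_i|\bar x_i|^2\in[0,1]$ by more than $1/T$. The process ends with $M\le m^T$ cells and $g(y)\le T^{-1/2}$. Use the cells as labels, with $\bar A=\bar x_i\cdot\bar x_j$. Then
$$R_{ij}=y_i\cdot x_j+\bar x_i\cdot y_j.\tag{5}$$

*Step 2: bounding $\nu$.* Let $z$ be a transport. It is symmetric and nonnegative with unit row means, so $\|z\|\le1$. Since also $z\succeq0$, we have $\langle z,z\rangle\le\operatorname{tr}z\le k$.

Draw $j_1,\dots,j_m$ independently and uniformly, and set $\rho_i=\frac1m\sum_lz_{ij_l}$. Then $\mathbb E|\rho_i-1|\le\sqrt{k/m}$, where $i$ is also uniform. For any vectors $w_j$ in the unit ball, nonnegativity of $z$ gives
$$\mathbb E_{i,j}\,z_{ij}\,y_i\cdot w_j=\mathbb E\,\frac1m\sum_lz_{ij_l}\,y_i\cdot w_{j_l}\le\mathbb E\Big[\rho_i\max_l y_i\cdot w_{j_l}\Big]\le g(y)+2\sqrt{k/m}.$$
Taking $w=\pm x$ and $w=\pm\bar x$ in (5), we get $\nu(R)\le2g(y)+4\sqrt{k/m}$. The same argument on the sample gives $\nu(R[S])\le2g(y[S])+4\sqrt{k/m}$.

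*Step 3: passing to the sample.* The class $\{i\mapsto y_i\cdot b:|b|\le1\}$ has Rademacher complexity at most $2/\sqrt s$. By the identity $\max(p,q)=(p+q+|p-q|)/2$ and the contraction inequality, the complexity of a pointwise maximum of classes is at most the sum of their complexities. Symmetrization then yields $\mathbb E\,g(y[S])\le g(y)+4m/\sqrt s$.

By Lemma A.2 and (2), the expected error is
$$O\Big(T^{-1/2}+\sqrt{k/m}+m/\sqrt s+\sqrt{m^T/s}\Big).$$
Choose $m=k\lceil\log s\rceil$. If $m\le s^{1/4}$, taking $T=\lfloor\log s/(2\log m)\rfloor$ gives $O(\sqrt{\log m/\log s})$. If $m>s^{1/4}$, that bound is trivial because all values lie in $[0,1]$. For $k\ge\sqrt{\log s}$ we have $\log m=O(\log k)$, as required. For smaller $k$, the first bound of the theorem implies the second. ∎

**Proof of Theorem 3.2(b).** The GW program and its dual are strictly feasible. So there are an optimal $X$ and a vector $y$ such that $\operatorname{diag}(y)-A/n$ is a positive semidefinite matrix and $\mathbb E_iy_i=\operatorname{val}(A)$. Its diagonal shows that $y_i\ge0$. Complementary slackness gives $y_i=\mathbb E_jA_{ij}X_{ij}\le1$.

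Let $\eta=s^{-1/12}$ and $H_{ij}=A_{ij}/\sqrt{(y_i+\eta)(y_j+\eta)}$. Then $|H_{ij}|\le1/\eta$ and $\lambda_{\max}(H)\le1$. By Lemma 2.1, $\xi=(\lambda_{\max}(H[S])-1)_+$ has expectation $O(\eta)$. The vector $(1+\xi)(y+\eta)$, restricted to $S=(i_1,\dots,i_s)$, is dual feasible for $A[S]$. Also, $X[S]$ is primal feasible. Thus
$$\langle X[S],A[S]\rangle\le\operatorname{val}(A[S])\le\frac1s\sum_ay_{i_a}+\eta+2\xi.$$
Both $\langle X[S],A[S]\rangle$ and $\frac1s\sum_ay_{i_a}$ have mean $\operatorname{val}(A)+O(1/s)$ and variance $O(1/s)$. The claim follows. ∎

### A.4 Omitted proofs from Section 2.3

In both lower bounds, the items of an instance are presented in uniformly random order. Each newly inspected position then holds a uniformly random item among those not yet inspected. So the view of an adaptive algorithm can be simulated from $s$ items drawn without replacement.

**Proof of Theorem 2.4.** Let $D=\lceil C\log s\rceil$ and $N=100s^2D$, where $C$ is large enough that $D\ge256$ and $N^2e^{-D/512}<1$. There are unit vectors $u_1,\dots,u_N\in\mathbb R^D$ with
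$$\frac1N\sum_iu_iu_i^\top=\frac ID,\qquad|u_i\cdot u_j|\le\frac1{16}\quad(i\ne j).$$
Indeed, take the union of $N/D$ independent uniformly random orthonormal bases. The first property holds exactly. Each pair violates the second with probability at most $2e^{-D/512}$, so a union bound applies.

*The two datasets.* Put $m=\lfloor k/2\rfloor$ and $\kappa=k/m-1\in[1,2]$. There are $m$ blocks of $8N$ points, and each point carries a vector $u\in\mathbb R^D$. In block $p$, there are $6N$ points with $u=0$. The other $2N$ points form $N$ pairs. Given signs $\sigma_{p,i}\in\{\pm1\}$, the $i$-th pair carries

- $(\sigma_{p,i}u_i,\ \sigma_{p,i}u_i)$ in the *twin* dataset;
- $(\sigma_{p,i}u_i,\ -\sigma_{p,i}u_i)$ in the *antipodal* dataset.

A point of block $p$ that carries $u$ is placed at $x=(e_p,\ e_p\otimes u)/\sqrt2\in\mathbb R^{m+mD}$. In both datasets $|x|\le1$ and $\mathbb E|x|^2=5/8$. Moreover,
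$$G=\tfrac12\,\mathbf 1[p=p']\,(1+u\cdot u'),\qquad\mathbb E[uu^\top\mid p]=\frac I{4D}.\tag{6}$$
We bound $\operatorname{val}(G)$ for every choice of signs.

*The twin dataset.* Let $\bar u_p=\mathbb E[u\mid p]$ and $\tilde u=u-\bar u_p$. By (6), $|\bar u_p|^2\le1/(4D)$. Define
$$z=m\,\mathbf 1[p=p']\,(1+4\kappa\,\tilde u\cdot\tilde u').$$
This kernel is positive semidefinite and has unit row means. Since $\mathbb E|\tilde u|^2\le1/4$, its trace is at most $m(1+\kappa)=k$. Within a block, $\tilde u\cdot\tilde u'\ge-\frac1{16}-2|\bar u_p|\ge-\frac18$, so its entries are nonnegative. Thus $z$ is feasible.

Let $V_p$ be the covariance matrix of $u$ in block $p$. Its $D$ eigenvalues sum to at least $\frac14(1-\frac1D)$, so its squared Frobenius norm is at least $(1-\frac1D)^2/(16D)$. Therefore
$$\operatorname{val}(G)\ge\langle z,G\rangle=\frac12\,\mathbb E_p\big[1+|\bar u_p|^2+4\kappa\|V_p\|_F^2\big]\ge\frac12+\frac\kappa{8D}\Big(1-\frac1D\Big)^2.\tag{7}$$

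*The antipodal dataset.* Let $z$ be any feasible solution, written as the Gram matrix of vectors $v$. Let $\bar v_p=\mathbb E[v\mid p]$ and $T=\mathbb E_p|\bar v_p|^2$. Since $z$ is nonnegative with mean $1$,
$$\mathbb E\big[z\,\mathbf 1[p=p']\big]=T/m\le1.$$
Decompose $v=\bar v_p+w+o$ as follows. At a paired point, $o$ is half the difference between its vector and its partner's vector. At an unpaired point, $o=0$. Partners then have equal $w$ and opposite $o$, and both $w$ and $o$ have mean zero in each block. Writing $W=\mathbb E|w|^2$ and $U=\mathbb E|o|^2$, we obtain
$$T+W+U=\operatorname{tr}z\le k.$$

The entry of $z$ at a pair is $|\bar v_p+w|^2-|o|^2$. It is nonnegative, so $|o|^2\le2|\bar v_p|^2+2|w|^2$ at each paired point. One quarter of each block is paired. Hence $U\le T/2+2W\le T/2+2(k-T-U)$, which rearranges to
$$U\le\frac{2k}3-\frac T2.$$

The vector $u$ changes sign between partners and vanishes elsewhere, so $\mathbb E[u\otimes v\mid p]=\mathbb E[u\otimes o\mid p]$. By (6) and Bessel's inequality,
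$$\mathbb E\big[z\,\mathbf 1[p=p']\,u\cdot u'\big]=\frac1m\,\mathbb E_p\big|\mathbb E[u\otimes o\mid p]\big|^2\le\frac U{4Dm}.$$
Consequently,
$$\langle z,G\rangle\le\frac T{2m}+\frac{2k/3-T/2}{8Dm}.$$
The right side increases with $T$, and $T\le m$. Since $\kappa\ge1$,
$$\operatorname{val}(G)\le\frac12+\frac{2\kappa/3+1/6}{8D}\le\frac12+\frac56\cdot\frac\kappa{8D}.\tag{8}$$

*Indistinguishability.* By (2), (7) and (8), every antipodal dataset has a Peng–Wei value larger than that of every twin dataset by at least $1/(56D)$. Choose the signs independently and uniformly, and order the points randomly. With probability at least $0.99$, no pair has both its members among the $s$ inspected points. On this event, the algorithm's view has the same distribution for both types of dataset.

Suppose the algorithm had error below $1/(112D)$ with probability above $3/5$ on every dataset. Thresholding its output would distinguish the two distributions with advantage above $1/5$. This contradicts the bound of $0.01$ on their total variation distance. ∎

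### A.5 Omitted proofs from Section 3.2

**Proof of Theorem 3.3.** Fix $\Sigma\in\mathcal E_r\setminus\mathcal K_r$, and set
$$\gamma=\min_{Y\in\mathcal K_r}\max_{a,b}|Y_{ab}-\Sigma_{ab}|\in(0,2],\qquad c_0=\frac{\gamma^2}{162r}.$$
Fix $0<\eta\le\min\{c_0/11,\ 1/(2r^2)\}$. Let $D=\lceil C'\log s\rceil$ and $N=100s^2D$, with $C'$ large in terms of $r$ and $\eta$. An algorithm may leave inspections unused, so it suffices to treat large $s$. Below, "with high probability" means with probability tending to $1$ as $s\to\infty$.

*The two distributions.* Let $\xi=\Sigma^{1/2}\sigma$, with $\sigma$ uniform in $\{\pm1\}^r$. Then $\xi$ is symmetric, has covariance $\Sigma$, and satisfies $|\xi_a|\le\sqrt r$. We generate vectors $u^{i,a}\in\mathbb R^D$, for $i\in[N]$ and $a\in[r]$, in one of two ways.

- In the *grouped* distribution, $u^{i,a}_j=\xi^{i,j}_a/\sqrt D$, where the $\xi^{i,j}$ are independent copies of $\xi$.
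- In the *independent* distribution, each $u^{i,a}$ has the same marginal law as above, but all $rN$ vectors are independent.

The graph has one left vertex for each vector and $rN/D$ right vertices for each coordinate $j\in[D]$. So $n=2rN$. The weight between $u$ and a copy of $j$ is $\sqrt{D/r}\,u_j\in[-1,1]$, and all other weights are zero.

Let $X$ be the Gram matrix of unit vectors. Write $v_u$ for the vector at the left vertex $u$, and $w_j$ for the average of the vectors at the copies of $j$. Put $h_u=\sum_ju_jw_j$. Then
$$F(X):=2\sqrt{rD}\,\langle X,A\rangle=\mathbb E_u\,v_u\cdot h_u,\tag{9}$$
where $\mathbb E_u$ averages over left vertices. In both distributions, $F(\mathbf J)=\mathbb E_u\sum_ju_j$ has mean zero and variance at most $1/N$.

*The independent distribution.* Each of the events $||u|^2-1|>\eta$ and $|u\cdot u'|>\eta$, for distinct left vertices, has probability at most $2e^{-\eta^2D/(2r^2)}$ by Hoeffding's inequality. With high probability none of them occurs, and $F(\mathbf J)\ge-1$. Also, $|u_j|\le\sqrt{r/D}\le\eta$.

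The Gram matrix $X^0$ of the vectors $u/|u|$ and $e_1,\dots,e_D$ therefore has off-diagonal entries in $[-2\eta,2\eta]$. So $X^1=(X^0+2\eta\mathbf J)/(1+2\eta)$ has off-diagonal entries in $[0,4\eta]$. Since $4\eta\binom r2\le1$, each $r\times r$ principal submatrix of $X^1$ is a convex combination of $I$ and the matrices $I+e_ae_b^\top+e_be_a^\top$ with $a\neq b$. These are re-indexings of the identity and so lie in $\mathcal K_r$. By locality, $X^1$ is feasible.

Extend $X^0$ and $X^1$ to all $n$ vertices by repeating index $j$ for each of its copies. This preserves the feasibility of $X^1$. By (9), $F(X^0)=\mathbb E_u|u|\ge1-\eta$, and hence
$$F(X^1)\ge\frac{1-3\eta}{1+2\eta}\ge1-5\eta.\tag{10}$$

*The grouped distribution.* For fixed $a,b,j,l$, the average $\mathbb E_i\,u^{i,a}_ju^{i,b}_l$ has mean $\Sigma_{ab}\mathbf 1[j=l]/D$ and standard deviation at most $r/(D\sqrt N)$. By Markov's inequality, with probability at least $1-r^3D/(\eta\sqrt N)=1-o(1)$,
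$$\sum_{j,l}\Big|\mathbb E_i\,u^{i,a}_ju^{i,b}_l-\frac{\Sigma_{ab}\mathbf 1[j=l]}D\Big|\le\eta\qquad\text{for all }a,b.$$
Assume this event, and let $X\in\mathcal K_n$ be arbitrary. Put $\beta=\frac1D\sum_j|w_j|^2\le1$ and $\rho^2=\mathbb E_u|v_u-h_u|^2$. Since $|w_j\cdot w_l|\le1$,
$$\big|\mathbb E_i\,h_{i,a}\cdot h_{i,b}-\beta\Sigma_{ab}\big|\le\eta.\tag{11}$$
In particular,
$$F(X)=\tfrac12\big(1+\mathbb E_u|h_u|^2-\rho^2\big)\le1-\tfrac12\big((1-\beta)+\rho^2\big)+\tfrac\eta2.\tag{12}$$

The matrix $Y_{ab}=\mathbb E_i\,v_{i,a}\cdot v_{i,b}$ is an average of principal submatrices of $X$, so it lies in $\mathcal K_r$. For each $a$, we have $\mathbb E_i|v_{i,a}-h_{i,a}|^2\le r\rho^2$ and $\mathbb E_i|h_{i,a}|^2\le2$. Cauchy–Schwarz gives $|Y_{ab}-\mathbb E_i\,h_{i,a}\cdot h_{i,b}|\le3\sqrt r\rho$. Together with (11), this yields
$$\gamma\le3\sqrt r\,\rho+(1-\beta)+\eta.$$
Since $\eta\le\gamma/3$, either $1-\beta\ge\gamma/3$ or $\rho\ge\gamma/(9\sqrt r)$. In both cases $(1-\beta)+\rho^2\ge2c_0$. By (12),
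$$F(X)\le1-c_0+\eta/2\qquad\text{for every }X\in\mathcal K_n.\tag{13}$$

*Indistinguishability.* By (9), (10) and (13), the values under the two distributions lie, with high probability, on opposite sides of a fixed interval of length $c_0/(4\sqrt{rD})$. Order the vertices randomly. The probability that two inspected left vertices share the index $i$ is at most $s^2/N\le0.01$. When this does not happen, the inspected vectors are independent with the same marginals under both distributions. The two views are therefore within total variation distance $0.01$.

An algorithm with error below $c_0/(8\sqrt{rD})$, with probability above $3/5$ on every instance, would distinguish them with advantage at least $1/5-o(1)$. This is a contradiction. ∎

**Proof of Corollary 3.4.** In the construction above, round the entries $A_{ij}$, $i<j$, independently to signs $\widetilde A_{ij}$ with mean $A_{ij}$. Extend them symmetrically, with zero diagonal. This can be simulated from the inspected weights, so the two distributions remain indistinguishable.

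The rounding errors are independent, centered and bounded. Counting closed walks of length four gives $\mathbb E\operatorname{tr}(\widetilde A-A)^4=O(1/n)$. So, with high probability, $\|\widetilde A-A\|=o(D^{-1/2})$. It follows that $\langle X,\widetilde A\rangle=\langle X,A\rangle+o(D^{-1/2})$ uniformly over $X\in\mathcal E_n$. In particular, $\langle\mathbf J,\widetilde A\rangle=o(D^{-1/2})$ with high probability.

For correlation clustering with labels $\widetilde A$, the relaxed number of agreements divided by $n^2$ is
$$\tfrac12\langle X,\widetilde A\rangle+\tfrac14\big(1-\tfrac1n-\langle\mathbf J,\widetilde A\rangle\big).$$
So the gap of order $D^{-1/2}$ persists.

For the cut problems, join $i$ and $j$ when $\widetilde A_{ij}=-1$. The objective is a fixed positive multiple of
$$1-\langle\mathbf J,\widetilde A\rangle-\langle X,\mathbf J\rangle+\langle X,\widetilde A\rangle.$$
In the grouped distribution, use (13) and $\langle X,\mathbf J\rangle\ge0$. In the independent distribution, choose $\eta$ so small that $2\eta\le1/(q-1)$ for relaxation 2, or $2\eta\le1/3$ for relaxation 3. Then $X^0$ itself is feasible, and $F(X^0)\ge1-\eta$.

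It remains to bound $\langle X^0,\mathbf J\rangle$, which is the squared norm of the average vector. The right vectors have an average of squared norm $1/D$. The left vectors are independent, symmetric and of unit length, so their average has expected squared norm $1/(rN)$. Thus $\langle X^0,\mathbf J\rangle=O(1/D)$ with high probability, and the gap again persists. ∎
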